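# On Regression in Extreme Regions with Unknown Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression on the tails of the covariates when their marginal distributions are unknown, so that the data must be standardized by ranks. For covariates that need no standardization, Clémençon, Huet and Sabourin bound the excess asymptotic risk over a Vapnik–Chervonenkis class by two bias terms and a deviation term of order $k^{-1/2}$, where $k$ is the number of extreme observations. They leave open both marginal standardization and the possibility of a faster rate.

We answer the two questions together. For the average of two weighted least squares fits, the deviation term is of order $(\log k)/k$, plus an explicit price for using ranks. A minimax lower bound shows that this price is exact up to a universal constant. For prediction at the training level, we show that the labels can be used to correct the ranks. Over Lipschitz classes this restores the rate $1/k$, up to logarithms, however misspecified the class is.

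## 1. Introduction

In a regression problem, a real target $Y$ is to be predicted from a covariate $X\in\mathbb R^d$, given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of the pair. The usual quadratic risk gives almost no weight to unusually large covariates, although these may be the ones that matter. Clémençon, Huet and Sabourin (2025), hereafter CHS, therefore consider the risk $R_t$ conditional on the norm of the covariate exceeding $t$, and its upper limit $R_\infty$ as $t\to\infty$.

Their algorithm, ROXANE, fits a function of the angle to the $k$ largest observations by least squares over a class $\mathcal H$ of VC dimension $V_{\mathcal H}$. Their main result (Theorem 3.3) is that, under regular variation and for $|Y|\le M$, with probability at least $1-\delta$,

$$
R_\infty(\hat h)-R_\infty^*\le CM^2\sqrt{\frac{V_{\mathcal H}+\log(1/\delta)}{k}}+B_1+B_2. \tag{1.1}
$$

Here $B_1$ is the bias due to a finite threshold and $B_2$ is the approximation error of $\mathcal H$. Their Remark 3.3 asks whether the first term can be of order $(\log k)/k$.

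**Learning on covariate tails, known vs. unknown margins.** The angle of a vector is informative only if its coordinates have comparable tails. In practice each coordinate is first put on a Pareto scale through its rank. CHS exclude this step and describe it as an open question (Section 1 and Remark 2.2). Ranks make the training angles dependent, displace them, and change which observations count as extreme. The displacement is of order $k^{-1/2}$, so a direct perturbation argument cannot give a fast rate.

**Related works.** Learning on extreme covariates was initiated for classification by Jalalzai et al. (2018). Clémençon et al. (2023) extended those guarantees to ranks, at a rate of order $k^{-1/2}$, for regular classes of sets bounded away from the faces of the orthant. Later work treats the Lasso (Clémençon and Sabourin, 2025) and kernel quantile regression with unbounded targets (Leroux et al., 2026); see the survey of Engelke et al. (2026). To our knowledge, none of these regression bounds covers estimated margins. Quaini and Zhou (2026) prove rank-based consistency in an unsupervised problem. Outside extreme value theory, estimated covariates are studied for local smoothers by Mammen et al. (2012), and ranks in series regression by Cattaneo et al. (2023).

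In ordinary regression with $k$ observations, the optimal rate over VC classes is $(V_{\mathcal H}/k)\log(ek/V_{\mathcal H})$ (Rakhlin et al., 2017, Theorems 3 and 6). A rule that selects one element of a nonconvex class cannot attain it in general (Juditsky et al., 2008), so ROXANE must be modified. Our modification is a variant of the star algorithm of Audibert (2007), close to greedy $Q$-aggregation (Dai et al., 2012) and to the midpoint estimator (see Kanade et al., 2022). We analyze it with the offset processes of Liang et al. (2015). With known margins, our bound transposes these ideas to the tail. The new results are those with unknown margins.

**Contributions and paper organization.** Theorem 3.5 replaces the deviation term of (1.1) by a fast one and allows ranks computed on the training sample itself. It needs no density assumption and no truncation near the axes. Theorem 3.6 shows that the term due to the ranks is optimal in the sample size, dimension, confidence level, regularity of $\mathcal H$ and approximation error. Theorem 3.7 shows that prediction at the training level is easier than learning the limit angular function.

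For a fixed class of $\beta$-Hölder functions, $\beta\le1$, the deviation terms are as follows, up to logarithms.

| Result | Standardization | Risk | Deviation term |
|---|---|---|---|
| CHS | none | asymptotic | $k^{-1/2}$ |
| Theorem 3.5 | none | asymptotic | $k^{-1}$ |
| Theorem 3.5 | ranks | asymptotic | $k^{-\beta}+\sqrt{B_{2,t}}\,k^{-\beta/2}$ |
| Theorem 3.7 | corrected ranks | training level | $k^{-\beta}$ |

Here $B_{2,t}$ is the approximation error at the training threshold. Section 2 gives the algorithm and the assumptions, Section 3 the results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. A Regular Variation Framework for Regression on Ranks

We write $\mathbb S$ for the unit sphere of a norm $\|\cdot\|$, $\theta(x)=x/\|x\|$, and $f^*(x)=\mathbb E[Y\mid X=x]$. The letters $C,c$ denote positive universal constants that may change from line to line. Two settings are treated together. Each specifies a standardization $v$, an estimate $\hat v$ and a weight profile $\varphi$.

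**(K) Known standardization.** The norm is arbitrary, $v(x)=\hat v(x)=x$, and $\varphi=\mathbf 1_{[1,\infty)}$. This is the setting of CHS.

**(U) Unknown margins.** The norm is an $L^p$ norm, $1\le p\le\infty$. The marginal distribution functions $F_j$ of $X$ are continuous and unknown, and

$$
v_j(x)=\frac1{1-F_j(x_j)},\qquad \hat v_j(x)=\frac{n+1}{1+\#\{i:X_{ij}>x_j\}},\qquad \varphi(u)=(1-|u-2|)_+ .
$$

For a threshold $t$, put $w(x)=\varphi(\|v(x)\|/t)$ and $\hat w(x)=\varphi(\|\hat v(x)\|/t)$. Write $w_i,\hat w_i$ for their values at $X_i$. Let $\Theta=\theta(v(X))$, $\Theta_i=\theta(v(X_i))$ and $\hat\Theta_i=\theta(\hat v(X_i))$. Terms of weight zero are omitted from all sums.

### 2.1. Least Squares on Extreme Ranks: The Algorithm

> **Algorithm 1.**
>
> **Input:** the sample, a threshold $t$, and a class $\mathcal H$ of functions on $\mathbb S$.
>
> **First fit:** let $\hat h_1$ minimize $\sum_i\hat w_i^2(Y_i-h(\hat\Theta_i))^2$ over $\mathcal H$.
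>
> **Second fit:** let $\hat h_2$ solve the same problem with the labels $Y_i+\frac13(Y_i-\hat h_1(\hat\Theta_i))$.
>
> **Output:** $\hat h=(\hat h_1+\hat h_2)/2$.

As in CHS, we assume that measurable minimizers exist. The output belongs to $\mathcal H_2=\{(g+h)/2:g,h\in\mathcal H\}$. If $\mathcal H$ is convex, then $\mathcal H_2=\mathcal H$ and one may take $\hat h_2=\hat h_1$. In setting (K) the algorithm is then ROXANE.

The profile in (U) serves two purposes. It is Lipschitz, so errors in the weights will enter the bound through their squares. It also discards the very largest observations, whose ranks have the largest relative errors.

### 2.2. Regular Variation of the Standardized Covariates

We use the assumptions of CHS, applied to the pair $(v(X),Y)$.

**Assumption 1.** $|Y|\le M$ almost surely.

**Assumption 2.** The function $t\mapsto\mathbb P\{\|v(X)\|\ge t\}$ is regularly varying with negative index. The law of $(v(X)/t,Y)$ given $\|v(X)\|\ge t$ converges weakly as $t\to\infty$.

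Let $(\Theta_\infty,Y_\infty)$ follow the corresponding limit law of $(\Theta,Y)$.

**Assumption 3.** $\mathbb E[Y_\infty\mid\Theta_\infty]=h_\infty(\Theta_\infty)$ for a continuous $h_\infty$, and $\mathbb E\big[|f^*(X)-h_\infty(\Theta)|\ \big|\ \|v(X)\|\ge t\big]\to0$.

**Assumption 4.** $\mathcal H$ consists of continuous functions $\mathbb S\to[-M,M]$. Their subgraphs shatter no set of more than $V_{\mathcal H}\ge1$ points.

For a predictor $f$ on $\mathbb R^d$, define

$$
R_t(f)=\mathbb E\big[(Y-f(X))^2\ \big|\ \|v(X)\|\ge t\big],\qquad
\bar R_t(f)=\frac{\mathbb E[w(X)^2(Y-f(X))^2]}{\mathbb E[w(X)^2]},
$$

and $R_\infty=\limsup_tR_t$, $R_\infty^*=\inf_fR_\infty(f)$. In (K), $\bar R_t=R_t$. The risk of a function $h$ on $\mathbb S$ means the risk of $h\circ\theta\circ v$. Theorem 3.2 of CHS states that under Assumptions 1–3, for every continuous $h$,

$$
R_t(h)\to R_\infty(h)=\mathbb E(Y_\infty-h(\Theta_\infty))^2,\qquad R_t(f^*)\to R_\infty^*=R_\infty(h_\infty). \tag{2.1}
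$$

The effective sample size is $k=n\,\mathbb E[w(X)^2]$. In (U) we also put $K=n/t$, the expected number of exceedances of $t$ by one coordinate. We call $t$ *admissible* in (U) if $2\le t\le n$ and

$$
\mathbb P\{\|v(X)\|\ge t/2\}\le12\,\mathbb E[w(X)^2]. \tag{2.2}
$$

Under Assumption 2, (2.2) holds for all large $t$. Indeed $1/s\le\mathbb P\{\|v(X)\|\ge s\}\le d^2/s$ for $s\ge1$, so the index is $-1$. Hence $\mathbb E[w(X)^2]/\mathbb P\{\|v(X)\|\ge t/2\}$ tends to $\frac12\int\varphi(u)^2u^{-2}du$, which exceeds $1/12$ by Jensen's inequality. For admissible $t$ we have $K/6\le k\le d^2K$. In (K), every $t>0$ is admissible.

A *modulus* is a nondecreasing concave function $\psi:[0,\infty)\to[0,2M]$ with $\psi(0)=0$ and $\psi(2)=2M$. It satisfies

$$
\psi(\lambda u)\le\lambda\psi(u)\quad(\lambda\ge1),\qquad \psi(u)\ge Mu\quad(u\le2). \tag{2.3}
$$

We fix a modulus of $\mathcal H$, meaning that $|h(\omega)-h(\omega')|\le\psi(\|\omega-\omega'\|)$ for all $h\in\mathcal H$. One always exists, since $\psi$ may jump at $0$. It can be taken continuous exactly when $\mathcal H$ is totally bounded for the uniform norm. This is the first of the two conditions under which CHS show that their threshold bias vanishes.

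**Remark 2.1 (Standardization at test time).** In (U), the risk $R_\infty(\hat h)$ evaluates the learned angular function on the true Pareto scale, as Clémençon et al. (2023) do for classifiers. Ranks cannot play this role in the limit, because $\hat v_j$ is constant beyond the sample maximum. If a marginal model with relative error $\varepsilon$ on the test region replaces $v$, the risk changes by at most $4M\psi(2\varepsilon)$. Section 3.4 treats predictors that use the sample alone.

## 3. Regression on Extremes with Unknown Margins: Main Results

### 3.1. Structural Analysis: The Two Fits and the Ranks

For $z,u,u^0\in\mathbb R^n$ and $\kappa\ge0$, put

$$
Q_\kappa(z;u,u^0)=\sum_{i=1}^nz_i^2\big[(Y_i-u_i)^2-(Y_i-u_i^0)^2+\kappa(u_i-u_i^0)^2\big].
$$

The average of the two fits beats every competitor by a quadratic margin.

**Lemma 3.1.** Perform the two fits of Algorithm 1 over any set $G\subset\mathbb R^n$ of fitted values, and let $u$ be their average. Then $Q_{1/10}(\hat w;u,g)\le0$ for all $g\in G$.

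*Proof.* Let $|g|^2=\sum_i\hat w_i^2g_i^2$ and $L(g)=\sum_i\hat w_i^2(Y_i-g_i)^2$. The first fit $g_1$ minimizes $L$. Expanding the square shows that the second fit $g_2$ minimizes $L(g)-\frac14|g-g_1|^2$. Hence

$$
L(u)=\tfrac12L(g_1)+\tfrac12L(g_2)-\tfrac14|g_1-g_2|^2\le L(g)-\tfrac18\big(|g-g_1|^2+|g_1-g_2|^2\big).
$$

It remains to note that $|u-g|^2\le\big(|g-g_1|+\frac12|g_1-g_2|\big)^2\le\frac54\big(|g-g_1|^2+|g_1-g_2|^2\big)$. ∎

For $\delta\in(0,1)$, the accuracy of the standardization is measured by

$$
\rho=0\ \text{ in (K)},\qquad \rho=\sqrt{\frac{\log(2d/\delta)}K}\ \text{ in (U)}.
$$

**Lemma 3.2.** In (U), let $t\ge2$ and suppose that $\rho$ is below a small universal constant. With probability at least $1-\delta$, every $x$ with $w(x)+\hat w(x)>0$ satisfies

$$
\|v(x)\|\ge t/2,\qquad |w(x)-\hat w(x)|\le C\rho,\qquad \|\theta(v(x))-\theta(\hat v(x))\|\le C\rho .
$$

The proof, in Appendix B.1, uses a ratio bound for the empirical distribution function of the kind found in Wellner (1978).

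### 3.2. Statistical Learning Guarantees

The threshold bias, the class bias and its counterpart at level $t$ are

$$
B_1(t)=2\sup_{h\in\mathcal H_2}|\bar R_t(h)-R_\infty(h)|,\qquad
B_2=\inf_{\mathcal H}R_\infty-R_\infty^*,\qquad
B_{2,t}=\inf_{\mathcal H}\bar R_t-\bar R_t(f^*).
$$

The deviation term and the standardization term are

$$
D_k=M^2\,\frac{V_{\mathcal H}\log(e+k/V_{\mathcal H})+\log(1/\delta)}k,\qquad
S_t=\psi(\rho)^2+\psi(\rho)\sqrt{B_{2,t}} .
$$

**Proposition 3.3.** Let Assumptions 1 and 4 hold, let $t$ be admissible and $k>0$. In either setting, with probability at least $1-\delta$,

$$
\bar R_t(\hat h)\le\inf_{\mathcal H}\bar R_t+C(D_k+S_t).
$$

The proof is in Appendix B.2. The ranks depend on the covariates only, so the noise $Y_i-f^*(X_i)$ stays independent and centered given the ranks. The displacement of the angles then has a first-order effect only through its correlation with $f^*-h$, where $h$ is the competitor. This explains the factor $\sqrt{B_{2,t}}$.

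The bias terms behave as in CHS, under either of their two conditions.

**Proposition 3.4.** Under Assumptions 1–4, $\limsup_tB_{2,t}\le B_2$. Moreover $B_1(t)\to0$ if $\mathcal H$ is totally bounded for the uniform norm. The same holds if the laws of $\Theta$ given $\|v(X)\|\ge s$, $s\ge1$, are all bounded by one finite measure $\nu$.

*Proof.* In (U), $\varphi(x)^2=\int_1^3(\varphi^2)'(u)\mathbf 1\{x\ge u\}du$ and $\int|(\varphi^2)'|=2$. By (2.2), for any bounded $f$ and any real $z$,

$$
|\bar R_t(f)-z|\le24\sup_{s\ge t}|R_s(f)-z|.
$$

This is trivial in (K). So (2.1) also holds for $\bar R_t$, which gives the first claim.

For the second we follow Proposition 3.2 of CHS. The maps $R_s$, $1\le s\le\infty$, are uniformly Lipschitz on $\mathcal H_2$, for the uniform norm in the first case and for $L^1(\nu)$ in the second. The class $\mathcal H$ is totally bounded for that norm, since bounded VC classes are totally bounded in $L^1(\nu)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Hence so is $\mathcal H_2$, and the convergence (2.1) is uniform on it. ∎

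**Theorem 3.5 (Bias-variance decomposition with a fast rate).** Let Assumptions 1–4 hold and let $t$ be admissible. In either setting, with probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$
R_\infty(\hat h)-R_\infty^*\le C(D_k+S_t)+B_1(t)+B_2 .
$$

The constant $C$ is universal, and $S_t=0$ in (K).

*Proof.* Since $\hat h\in\mathcal H_2$ and $\mathcal H\subset\mathcal H_2$, we have $R_\infty(\hat h)\le\bar R_t(\hat h)+B_1(t)/2$ and $\inf_{\mathcal H}\bar R_t\le R_\infty^*+B_2+B_1(t)/2$. Apply Proposition 3.3. ∎

In (K), the square root in (1.1) disappears, at the cost of a logarithm and under the same assumptions. The threshold bias is taken over $\mathcal H_2$, which changes nothing if $\mathcal H$ is convex. In (U), consider an $L$-Lipschitz class with $L\ge M$ and $B_{2,t}\le L^2\rho^2$. The ranks then cost at most $CL^2\log(2d/\delta)/K$.

**Remark 3.1 (Using the $k$ largest observations).** In (K), suppose that $\|X\|$ has a continuous law. Given that the $(k+1)$-th largest norm equals $t$, the $k$ larger observations form an i.i.d. sample from the law of $(X,Y)$ given $\|X\|\ge t$. Proposition 3.3 applies conditionally, so Theorem 3.5 also holds at this random threshold.

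### 3.3. The Price of Standardization Is Optimal

**Theorem 3.6.** Consider (U) with the supremum norm. Let $d\ge3$, $t\ge9$, $\delta\le1/40$ and $\log(2d/\delta)\le K^{1/3}$. Let $\psi$ be any modulus and $B\in[0,M^2/4]$. There exist a convex class $\mathcal H$, with modulus $\psi$ and satisfying Assumption 4 with $V_{\mathcal H}=1$, and a finite family of distributions with the following properties.

1. Each distribution satisfies Assumptions 1–3. The threshold $t$ is admissible, $k\asymp K$, $B_1(t)=0$ and $B_2=B_{2,t}=B$.
2. For every estimator $\hat h$, whether or not it is based on ranks or belongs to $\mathcal H$, one of the distributions gives probability greater than $\delta$ to the event
$$
R_\infty(\hat h)-R_\infty^*\ge B+c\big(\psi(\rho)^2+\psi(\rho)\sqrt B\big).
$$

The proof is in Appendix C.1. Thus neither part of $S_t$ can be improved, and the factor $\log(2d/\delta)$ inside $\rho$ is necessary. The choice $\psi=2M$ on $(0,\infty)$ shows that (1.1) cannot extend to unknown margins as it stands: no vanishing deviation term can depend on $\mathcal H$ through its VC dimension alone.

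### 3.4. Prediction at the Training Level: Correcting the Ranks

When $B_2$ is of constant order, Theorem 3.6 gives the rate $K^{-1/2}$ for Lipschitz classes. The obstacle is that an error in the margins can be confused with a change in the angular function. A predictor only needs their composition to be right, which suggests fitting both.

Let $\mathcal S_a$ be the set of $s=(s_1,\dots,s_d)$ with $s_j:[0,\infty)\to[-a,a]$ and $|s_j(y)-s_j(y')|\le a|y-y'|^{1/2}$. For $u\in(0,\infty)^d$ put $u^s=(u_je^{s_j(u_j/t)})_{j\le d}$. Let

$$
\ell=\log(2dK/\delta),\qquad a=C_1\sqrt{\ell/K},
$$

where $C_1$ is a sufficiently large universal constant. Let $\hat f$ be the average of the two fits of Algorithm 1, performed over the predictors

$$
x\mapsto h\big(\theta(\hat v(x)^s)\big),\qquad h\in\mathcal H,\ s\in\mathcal S_a .
$$

It is a function of the raw covariate and uses no knowledge of the margins.

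**Theorem 3.7.** Consider setting (U).

(i) Under Assumptions 1 and 4, for admissible $t$, with probability at least $1-\delta$,

$$
\bar R_t(\hat f)\le\inf_{\mathcal H}\bar R_t+C\Big(M^2\frac{V_{\mathcal H}\log(2K)}k+M(d+\ell)\,\psi(\ell/K)\Big).
$$

(ii) Take the supremum norm, $t\ge9$, $K$ larger than a universal constant, and $d\ge2+\lceil\log_2K\rceil$. For every modulus $\psi$ there is a continuous $h_0:\mathbb S\to[-M,M]$ with modulus $\psi$ such that the following holds. For every data-based predictor $\tilde f$, some distribution satisfying Assumptions 1–3 and (2.2) gives

$$
\mathbb E\,\bar R_t(\tilde f)\ge\bar R_t(h_0)+cM\,\psi\Big(\frac1{K\log K}\Big).
$$

The proofs are in Appendices B.3 and C.2. The competitor in (i) knows the true margins, and the bound does not involve $B_{2,t}$. The modulus is now evaluated at about $1/K$ instead of $K^{-1/2}$. For $d=2+\lceil\log_2K\rceil$ and $\delta=1/K$, the standardization terms in (i) and (ii) agree up to a factor $C\log^3K$.

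## 4. Conclusion

Regression in extreme regions admits fast rates, and unknown margins add the term $\psi(\rho)^2+\psi(\rho)\sqrt{B_{2,t}}$ to the excess asymptotic risk. No method avoids this term. At the training level, correcting the ranks with the labels brings the resolution of the standardization down to about $1/K$. We have not addressed the data-driven choice of $t$, the computation of the corrected predictor, or the optimal dependence on $d$ in Theorem 3.7.

## Appendix A. Maximal Inequalities

By scaling, we take $M=1$ in all appendices. All the classes below are separable for the uniform norm, so suprema are measurable.

Fix $r\in(0,1]$ and $D\ge0$, and put

$$
\Gamma(x)=(V_{\mathcal H}+rx+D/r)\log(e/r).
$$

Call $T\subset\mathbb R^N$ *$(r,D)$-small* if, for every $\varepsilon\in[r,1]$, it splits into at most

$$
\exp\big\{C_0\big(V_{\mathcal H}\log(e/r)+rN+D/\varepsilon^2\big)\big\}
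$$

cells of supremum-norm diameter at most $C_0\varepsilon$. In every application $C_0$ is universal. Up to a change of $C_0$, the property is preserved when a bounded number of such sets are combined by coordinatewise maps with bounded Lipschitz constants. A class of functions is $(r,D)$-small if its trace on every finite list of points is.

The class $\mathcal H$ is $(r,0)$-small for every $r$. Indeed, given $\omega_1,\dots,\omega_N$, consider the $m\le3N/r$ pairs $(\omega_i,lr)$ with $l\in\mathbb Z$ and $|lr|\le1$. Two functions whose subgraphs contain the same pairs differ by at most $r$ at each $\omega_i$. By Sauer's lemma, the number of patterns is at most

$$
\sum_{j\le V_{\mathcal H}}\binom mj\le r^{-2V_{\mathcal H}}(1+r^2)^m\le r^{-2V_{\mathcal H}}e^{3rN}. \tag{A.1}
$$

**Lemma A.1.** Let $T\subset\mathbb R^N$ be $(r,D)$-small and $\kappa\in(0,1]$. Let $\xi_1,\dots,\xi_N$ be independent and centered, each with values in an interval of length $2$. Then $Z=\sup_{\tau\in T}\sum_i(\xi_i\tau_i-\kappa\tau_i^2)$ satisfies $\log\mathbb Ee^{\kappa Z/2}\le C\,\Gamma(N)$.

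*Proof.* Let $\varepsilon_j=2^{-j}\sqrt r$, and let $J$ be the last index with $\varepsilon_J\ge r$. Then $\varepsilon_J<2r$ and $J\le\log(e/r)$. Let $\pi_j\tau$ be a representative of the cell of $\tau$ at scale $\varepsilon_j$. Since $\tau_i^2\ge\frac12(\pi_0\tau)_i^2-Cr$, we have $Z\le\sum_{j=0}^JZ_j+CrN$, where

$$
Z_0=\max_\tau\sum_i\Big(\xi_i(\pi_0\tau)_i-\frac\kappa2(\pi_0\tau)_i^2\Big),\qquad
Z_j=\max_\tau\sum_i\xi_i(\pi_j\tau-\pi_{j-1}\tau)_i .
$$

Put $H=V_{\mathcal H}\log(e/r)+rN$. Hoeffding's lemma and a union bound give, for $\lambda>0$ and $j\ge1$,

$$
\log\mathbb Ee^{\kappa Z_0}\le C(H+D/r),\qquad
\log\mathbb Ee^{\lambda Z_j}\le C\big(H+4^jD/r+\lambda^24^{-j}rN\big).
$$

Apply Hölder's inequality with exponent $2$ for $Z_0$ and $4^j$ for $Z_j$; the reciprocals sum to less than one. This yields $\log\mathbb Ee^{\kappa Z/2}\le CH+C(J+1)(D/r+rN)$. ∎

The next lemma is the offset symmetrization argument of Liang et al. (2015), adapted to a rare region. Inside $Q$, a function stands for its vector of values at $X_1,\dots,X_n$.

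**Lemma A.2.** Let $t$ be admissible. Let $\mathcal F$ be a deterministic $(r,D)$-small class of functions $\{w>0\}\to[-1,1]$, and let $f_0$ be a fixed such function. With probability at least $1-\delta$, for all $f\in\mathcal F$,

$$
k\big(\bar R_t(f)-\bar R_t(f_0)\big)\le Q_{1/40}(w;f,f_0)+C\big(\Gamma(k)+\log(1/\delta)\big).
$$

*Proof.* Put $q_f=w^2(f-f_0)^2$ and $g_f=w^2[(y-f)^2-(y-f_0)^2]+q_f/80$, so that $g_f^2\le25q_f$. The supremum over $f$ of the left side minus $Q_{1/40}$ equals

$$
Z=\sup_f\sum_{i=1}^n\Big(\mathbb Eg_f-g_f(X_i,Y_i)-\frac{\mathbb Eq_f+q_f(X_i)}{80}\Big).
$$

Replace the expectations by an independent copy of the sample, using Jensen's inequality. Exchange each observation with its copy according to a Rademacher sign $\sigma_i$, and apply the Cauchy–Schwarz inequality. With $\kappa=1/2000$, this gives $\mathbb Ee^{\kappa Z/4}\le\mathbb Ee^{\kappa Z'/2}$, where

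$$
Z'=\sup_f\sum_i\big(\sigma_ig_f(X_i,Y_i)-\kappa g_f(X_i,Y_i)^2\big).
$$

Only the $N'$ indices with $w_i>0$ contribute, and on them the vectors of values of $g_f$ form an $(r,D)$-small set. Lemma A.1, applied given the sample, gives $\mathbb Ee^{\kappa Z/4}\le\mathbb Ee^{C\Gamma(N')}$.

The variable $N'$ is binomial with mean at most $12k$, so $\log\mathbb Ee^{\lambda N'}\le12k(e^\lambda-1)$. We use this with $\lambda=Cr\log(e/r)\le C$ and obtain $\log\mathbb Ee^{\kappa Z/4}\le C\Gamma(k)$. Markov's inequality concludes. ∎

We shall also use the following consequence of $\mathbb Ee^\Sigma\le e^{2\mathbb E\Sigma}$. A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies, with probability at least $1-\delta$,

$$
\Sigma\le2\,\mathbb E\Sigma+\log(1/\delta). \tag{A.2}
$$

## Appendix B. Proofs of the Upper Bounds

### B.1. Proof of Lemma 3.2

The variables $v_j(X_i)$, $i\le n$, are independent, standard Pareto, and almost surely distinct. For $z\ge1$ put

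$$
\zeta_j(z)=\frac zn\,\#\{i:v_j(X_i)\ge z\}-1 .
$$

The number $1+\#\{i:X_{ij}>x_j\}$ exceeds $\#\{i:v_j(X_i)\ge v_j(x)\}$ by $0$ or $1$. Therefore, when $v_j(x)$ is finite,

$$
\Big|\frac{v_j(x)}{\hat v_j(x)}-1-\zeta_j(v_j(x))\Big|\le\frac{v_j(x)}n . \tag{B.1}
$$

Each process $z\mapsto z\mathbf 1\{v_j(X_i)\ge z\}$ is a martingale, hence so is $\zeta_j$. Doob's inequality for $e^{\pm\lambda\zeta_j}$ and the binomial Chernoff bound give

$$
\mathbb P\Big\{\sup_{1\le z\le z_0}|\zeta_j(z)|>y\Big\}\le2e^{-ny^2/(3z_0)},\qquad 0<y\le1. \tag{B.2}
$$

Take $z_0=6t$ and $y=\sqrt{18}\,\rho$. With probability at least $1-\delta$, for all $j$,

$$
|v_j(x)/\hat v_j(x)-1|\le C\rho\le1/4\qquad\text{whenever }v_j(x)\le6t. \tag{B.3}
$$

Since $F_j$ is continuous, $v_j$ takes the value $6t$. By monotonicity, $v_j(x)>6t$ then implies $\hat v_j(x)>3t$, and hence $w(x)=\hat w(x)=0$.

So if $w(x)+\hat w(x)>0$, (B.3) applies to every coordinate, and $\|v(x)-\hat v(x)\|\le C\rho\|\hat v(x)\|$. One of the two norms lies in $(t,3t)$, which gives $\|v(x)\|\ge t/2$ and $\|\hat v(x)\|\le4t$. The bound on the weights follows because $\varphi$ is $1$-Lipschitz. The bound on the angles follows from

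$$
\|\theta(u)-\theta(u')\|\le2\|u-u'\|/\|u'\|\le2\max_j|u_j/u_j'-1|. \tag{B.4}
$$

∎

### B.2. Proof of Proposition 3.3

Fix $h\in\mathcal H$ with $\bar R_t(h)\le\inf_{\mathcal H}\bar R_t+1/k$. Take $D=0$ and $r=V_{\mathcal H}/(V_{\mathcal H}+k)$, so that $\Gamma(k)+\log(1/\delta)\le CkD_k$. Define

$$
u_i=\hat h(\hat\Theta_i),\qquad u_i^0=h(\hat\Theta_i),\qquad z_i=\hat h(\Theta_i),\qquad z_i^0=h(\Theta_i).
$$

By Lemma A.2 for the class $\mathcal H_2\circ\theta\circ v$, with probability at least $1-\delta$,

$$
k\big(\bar R_t(\hat h)-\bar R_t(h)\big)\le Q_{1/40}(w;z,z^0)+CkD_k. \tag{B.5}
$$

In (K), the $Q$ term is nonpositive by Lemma 3.1, and the proof is complete.

In (U), we may assume that $\rho$ is small, since otherwise $S_t\ge c$ and the claim is trivial. Let $N=\#\{i:\|v(X_i)\|\ge t/2\}$. We work on the event of Lemma 3.2 and on the event $N\le24k+\log(1/\delta)$ given by (2.2) and (A.2).

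*Step 1: the weights.* Put $\Delta=u-u^0$ and $e_i=|w_i-\hat w_i|$. The $i$-th bracket in $Q_{1/20}$ is at most $5|\Delta_i|\le10$ in absolute value, and $|w_i^2-\hat w_i^2|\le2\hat w_ie_i+e_i^2$. Also $10\hat w_i|\Delta_i|e_i\le\hat w_i^2\Delta_i^2/20+500e_i^2$. By Lemmas 3.1 and 3.2,

$$
Q_{1/20}(w;u,u^0)\le Q_{1/10}(\hat w;u,u^0)+510\sum_ie_i^2\le C\rho^2N. \tag{B.6}
$$

*Step 2: the angles.* Use the inner product $\langle g,g'\rangle=\sum_iw_i^2g_ig_i'$ and its seminorm $|\cdot|$. Let $y=(Y_i)_i$ and $p=\Delta-(z-z^0)$. Since $\psi$ is also a modulus of $\mathcal H_2$, both $|p_i|$ and $|z_i^0-u_i^0|$ are at most $C\psi(\rho)$ when $w_i>0$. From $Q_\kappa(w;u,u^0)=(1+\kappa)|\Delta|^2-2\langle y-u^0,\Delta\rangle$ we get

$$
\begin{aligned}
Q_{1/40}(w;z,z^0)-Q_{1/20}(w;u,u^0)
&=\tfrac{41}{40}|\Delta-p|^2-\tfrac{42}{40}|\Delta|^2+2\langle z^0-u^0,\Delta\rangle+2\langle y-z^0,p\rangle\\
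&\le C\psi(\rho)^2N+2\langle y-z^0,p\rangle .
\end{aligned} \tag{B.7}
$$

In the last step, the terms linear in $\Delta$ are absorbed by $-|\Delta|^2/40$.

*Step 3: the noise.* Write $Y_i-z_i^0=\xi_i+(f^*(X_i)-h(\Theta_i))$. Condition on $X_1,\dots,X_n$. The $\xi_i$ are then independent and centered, each in an interval of length $2$. The set of vectors

$$
\Big(w_i^2\big[(g-h)(\hat\Theta_i)-(g-h)(\Theta_i)\big]\Big)_{i:\,w_i>0},\qquad g\in\mathcal H_2,
$$

is fixed and $(r,0)$-small, and it contains $(w_i^2p_i)_i$. By Lemma A.1 with $\kappa=1$, outside an event of probability $\delta$,

$$
\langle\xi,p\rangle\le|p|^2+C\big(\Gamma(N)+\log(1/\delta)\big)\le C\psi(\rho)^2N+CkD_k. \tag{B.8}
$$

*Step 4: the approximation error.* By Jensen's inequality, $\sum_iw_i^2|f^*(X_i)-h(\Theta_i)|$ has mean at most $k\sqrt{B_{2,t}+1/k}$. By (A.2), outside an event of probability $\delta$,

$$
\langle f^*-z^0,p\rangle\le C\psi(\rho)\Big(k\sqrt{B_{2,t}}+\sqrt k+\log(1/\delta)\Big). \tag{B.9}
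$$

Combine (B.5)–(B.9), using $\rho\le\psi(\rho)\le2$ and $\psi(\rho)\sqrt k\le k\psi(\rho)^2+1$. This proves the bound with probability at least $1-5\delta$. By (2.3), replacing $\delta$ by $\delta/5$ only changes $C$. ∎

### B.3. Proof of Theorem 3.7 (i)

Put $b=\sqrt{\ell/K}\ge\rho$, and note that $1/K\le Cb^2$. We may assume that $b$ is small, since otherwise the claim is trivial. As above, it suffices to obtain probability $1-C\delta$. We keep the events of Lemma 3.2 and $N\le24k+\log(1/\delta)$. Since $\ell\le K\le6k$, we have $N\le Ck$.

*Step 1: increments of the rank error.* We claim that, with probability at least $1-C\delta$, for all $j$ and all $z,z'\in[1,6t]$,

$$
|\zeta_j(z)-\zeta_j(z')|\le Cb\big(\sqrt{|z-z'|/t}+b\big). \tag{B.10}
$$

The increment is an average of $n$ independent centered variables, bounded by $6t$ and of variance $|z-z'|$. Take a geometric grid from $z_0=\max(1,t/K)$ to $6t$, with ratio at most $1+1/K$ and at most $CK^2$ points. Bernstein's inequality and a union bound give (B.10) on the grid.

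The function $(1+\zeta_j(z))/z$ is nonincreasing. Between consecutive grid points $z_-\le z\le z_+$ we therefore have $\zeta_j(z_+)-2/K\le\zeta_j(z)\le\zeta_j(z_-)+2/K$. Since $(z_+-z_-)/t\le6/K$, the bound extends to $[z_0,6t]$. Finally, if $z_0>1$, then (B.2) gives $|\zeta_j|\le\sqrt{3\ell}/K\le Cb^2$ on $[1,z_0]$ for all $j$, outside an event of probability $\delta$. This proves the claim.

*Step 2: passing between the two scales.* Fix $j$ and let $g=\log(v_j/\hat v_j)$ on $\{v_j\le6t\}$. By (B.3), $|g|\le Cb$. For two points $x,x'$ of this set, put

$$
\sigma=\sqrt{|v_j(x)-v_j(x')|/t}+b,\qquad \hat\sigma=\sqrt{|\hat v_j(x)-\hat v_j(x')|/t}+b .
$$

By (B.1) and (B.10), $|g(x)-g(x')|\le Cb\sigma$. The identity $v_j=\hat v_je^g$ then gives $\hat\sigma^2\le C\sigma^2$ and $\sigma^2\le C\hat\sigma^2+C\hat\sigma\sigma$. Hence $c\sigma\le\hat\sigma\le C\sigma$.

We use McShane's extension formula in the following form. Suppose that $|g|\le a$ and $|g(x)-g(x')|\le a|\pi(x)-\pi(x')|^{1/2}+\eta$ for some map $\pi$ into $[0,\infty)$. Then

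$$
s(y)=a\wedge\inf_x\big\{g(x)+a|y-\pi(x)|^{1/2}\big\}
$$

satisfies the constraints defining $\mathcal S_a$, and $g-\eta\le s\circ\pi\le g$.

Apply this to $g$ with $\pi=\hat v_j/t$ and $\eta=Cb^2$, which is possible if $C_1$ is large enough. By (B.4), we obtain $s^*\in\mathcal S_a$ such that

$$
\|\theta(\hat v(x)^{s^*})-\theta(v(x))\|\le Cb^2\qquad\text{on }\{w>0\}. \tag{B.11}
$$

Next let $s\in\mathcal S_a$ be arbitrary. The function $s_j(\hat v_j/t)-g=\log(\hat v_j^s/v_j)$ is bounded by $Cb$ and has increments at most $Cb\sigma$. Apply the formula to it with $\pi=v_j/t$. We obtain $s'\in\mathcal S_{Cb}$ such that

$$
\|\theta(\hat v(x)^s)-\theta(v(x)^{s'})\|\le Cb^2\qquad\text{on }\{w>0\}. \tag{B.12}
$$

*Step 3: reduction to a deterministic class.* Let $r=\min(1,\psi(b^2))$, so that $b^2\le r$ and $\psi(b^2)\le2r$. Let $\mathcal F$ be the class of averages of two functions of the form $h'(\theta(v(x)^{s}))$, with $h'\in\mathcal H$ and $s\in\mathcal S_{Cb}$. Fix $h$ as in Appendix B.2 and put $f_0=h\circ\theta\circ v$.

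On $\{w>0\}$, (B.12) shows that $\hat f$ is within $Cr$ of some $f\in\mathcal F$. By (B.11), $f_0$ is within $Cr$ of $\hat f_0=h(\theta(\hat v^{s^*}))$, which is one of the candidates in the two fits. The proof of (B.6) applies to the pair $(\hat f,\hat f_0)$. The brackets in $Q$ are Lipschitz in the fitted values, so

$$
Q_{1/40}(w;f,f_0)\le Q_{1/20}(w;\hat f,\hat f_0)+CrN\le Crk. \tag{B.13}
$$

*Step 4: entropy.* On $\{w>0\}$, only the restrictions of the $s_j$ to $[0,3]$ matter. The $1/2$-Hölder ball of radius $Cb$ on this interval has an $\eta$-net for the uniform norm of log-cardinality at most $Cb^2/\eta^2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For $\varepsilon\in[r,1]$ take $\eta=b^2\varepsilon/r\in[b^2,1]$. By (B.4) and (2.3), moving each $s_j$ by $\eta$ moves the predictor by at most $\psi(4\eta)\le8\varepsilon$. Apply (A.1) for each element of the product net. This shows that $\mathcal F$ is $(r,D)$-small with $D=dr^2/b^2$. Since $\log(e/r)\le C\log(2K)\le C\ell$ and $K\le6k$,

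$$
\Gamma(k)+\log(1/\delta)\le C\big(V_{\mathcal H}\log(2K)+(d+\ell)rk\big).
$$

Lemma A.2, (B.13) and the bound $\bar R_t(\hat f)\le\bar R_t(f)+Cr$ complete the proof. ∎

## Appendix C. Proofs of the Lower Bounds

Both proofs use the following model. Let $Z$ be standard Pareto. Independently, let $(W_1,W_2)$ be uniform on $\{(\frac32,\frac12),(\frac12,\frac32)\}$, and let $W_3,\dots,W_d$ be i.i.d. in $[\frac12,\frac32]$ with mean one. With probability $9/t$ we draw a *tail observation*: $X^\circ=ZW$, and $Y$ follows a law depending only on $W$, with mean $h_\infty(2W/3)$ for a continuous $h_\infty$. Otherwise $X^\circ$ is uniform on $[-1,0]^d$ and $Y=0$. The observed covariate $X$ is obtained by applying a strictly increasing map to each coordinate of $X^\circ$. Its margins are continuous, and the maps do not affect the standardized vector.

For $x\ge3/2$ we have $\mathbb P\{X_j^\circ>x\}=9/(tx)$. Hence $\|v(X)\|\ge t/2$ exactly for the tail observations with $Z\ge3$, and for these

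$$
\|v(X)\|=tZ/6,\qquad \Theta=2W/3 .
$$

Above $t/2$, the radius is therefore exactly Pareto and independent of $(\Theta,Y)$, with $\mathbb P\{\|v(X)\|\ge s\}=3/(2s)$. It follows that Assumptions 1–3 and (2.2) hold, $k\asymp K$, $B_1(t)=0$ and $B_{2,t}=B_2$. For every measurable $h$,

$$
R_\infty(h)-R_\infty^*=\mathbb E\big[(h-h_\infty)^2(2W/3)\big].
$$

### C.1. Proof of Theorem 3.6

We use Le Cam's method with a mixture alternative. Let $m=\lceil60/\rho\rceil$ and $\varepsilon=1/(4m)$. Since $\rho\le1$, we have $\varepsilon\ge c\rho$. Let $I_3,\dots,I_d$ be i.i.d. with law

$$
q_l=\frac2m\sin^2(\pi l/m),\qquad 0\le l\le m .
$$

Put $W_j=e^{\varepsilon I_j}/\mathbb Ee^{\varepsilon I_j}\in[e^{-1/4},e^{1/4}]$ and $\chi=(-1)^{I_3+\dots+I_d}$. Distinct values of $2W/3$ are at distance at least $\frac23e^{-1/4}\varepsilon\ge\varepsilon/2$. Let $\Omega_+$ be the set of values with $\chi=1$, and define

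$$
\gamma=\psi(\varepsilon/2)/4,\qquad h_0(\omega)=\gamma-2\gamma\min\big\{1,\,2\operatorname{dist}(\omega,\Omega_+)/\varepsilon\big\}.
$$

Then $h_0(2W/3)=\gamma\chi$. By (2.3), $h_0$ has modulus $\psi$ and $c\psi(\rho)\le\gamma\le1/2$. Take $\mathcal H=\{\lambda h_0:|\lambda|\le1\}$ and $\mu=\gamma+\sqrt B\le1$.

Tail labels take the values $\pm1$. Under $P_0$, let $X=X^\circ$ and $h_\infty=\mu h_0/\gamma$. Under $P_j$, $3\le j\le d$, multiply the positive values of the $j$-th coordinate by $e^\varepsilon$, and let $h_\infty=-\mu h_0/\gamma$. In all cases $B_2=(\mu-\gamma)^2=B$.

The excess risks of any $\hat h$ under $P_0$ and under $P_j$ add up to at least $2\mu^2$, and $\mu^2=B+2\gamma\sqrt B+\gamma^2$. Let $A$ be the event that the excess risk under $P_0$ is at least $\mu^2$. Let $\Lambda_j$ be the density, with respect to $P_0^{\otimes n}$, of the absolutely continuous part of $P_j^{\otimes n}$, and let $\Lambda$ be the average of the $\Lambda_j$. Then

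$$
P_0^{\otimes n}(A)+\max_jP_j^{\otimes n}(A^c)\ge\mathbb E_0\min(1,\Lambda).
$$

It suffices to show that the right side exceeds $2\delta$.

An observation from $P_j$ is an observation from $P_0$ with $I_j$ replaced by $I_j+1$, both in the covariate and in the law of the label. Thus $\Lambda_j$ is the product of $q_{I_j-1}/q_{I_j}$ over the tail observations. One such factor has mean $1-q_{m-1}\ge1-20/m^3$.

For its second moment, put $s_l=\sin(\pi l/m)$. For $1\le l<m$ we have $|s_{l-1}-s_l|\le\pi/m$ and, by concavity, $s_{l-1}\le2s_l$. The second moment is therefore at most

$$
1+\sum_{l=1}^{m-1}\frac{(q_{l-1}-q_l)^2}{q_l}\le1+\frac{18\pi^2}{m^2}\le1+\frac{180}{m^2}.
$$

The number of tail observations is binomial with mean $9K$, and $K\rho^3\le1$ by hypothesis. Hence

$$
1-\tfrac1{1200}\le\mathbb E_0\Lambda_j\le1,\qquad \mathbb E_0\Lambda_j^2\le e^{1620K/m^2}\le\sqrt{2d/\delta}.
$$

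For $j\ne j'$, independence of $I_j$ and $I_{j'}$ gives $\mathbb E_0\Lambda_j\Lambda_{j'}\le1$. So $\mathbb E_0\Lambda^2\le1+\sqrt{2d/\delta}/(d-2)\le1+\sqrt{6/\delta}$. By the Cauchy–Schwarz inequality, for $\delta\le1/40$,

$$
\mathbb E_0\min(1,\Lambda)\ge\mathbb E_0\frac{\Lambda}{1+\Lambda}\ge\frac{(\mathbb E_0\Lambda)^2}{\mathbb E_0\Lambda+\mathbb E_0\Lambda^2}\ge\frac{0.99}{2+\sqrt{6/\delta}}>2\delta .
$$

∎

### C.2. Proof of Theorem 3.7 (ii)

Let $m=\lceil\log_2K\rceil$, $J=\{3,\dots,m+2\}$ and $\varepsilon=1/(4\lceil160K\rceil)$. For $j\ge3$, let $\log W_j$ be uniform on an interval of length $1/4$, placed so that $\mathbb EW_j=1$. Define

$$
h_\infty(\omega)=\cos\Big(\frac{2\pi}\varepsilon\sum_{j\in J}\log(\omega_j\vee\tfrac13)\Big),\qquad \gamma=\frac{\psi(\varepsilon/m)}{6\pi},\qquad h_0=\gamma h_\infty .
$$

The function $h_\infty$ is $(6\pi m/\varepsilon)$-Lipschitz, so $h_0$ has modulus $\psi$. Tail labels are $Y=h_\infty(2W/3)$. Since $1/(4\varepsilon)$ is an integer, the argument of the cosine is uniform modulo $2\pi$, and $\bar R_t(h_0)=(1-\gamma)^2/2$.

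We choose the margins at random. Let $\tau_{jl}$, for $j\in J$ and $l\in\mathbb Z$, be i.i.d. uniform on $[0,1/2]$. Write a positive coordinate $X_j^\circ$, $j\in J$, as $\exp(\varepsilon(l_j+U_j))$, with *cell* $l_j\in\mathbb Z$ and $U_j\in[0,1)$. Set

$$
X_j=\exp\big(l_j+\tau_{jl_j}+U_j/16\big),
$$

and leave all other values unchanged. These maps are strictly increasing.

The risk $\bar R_t$ is the mean squared error at an independent tail observation whose variable $Z$ is reweighted by $w^2$. Its label is a cosine with argument $2\pi\sum_{j\in J}U_j$ plus a function of $Z$. Call a coordinate $j\in J$ of this test point *hidden* if three conditions hold:

1. its cell lies entirely within the range of $X_j^\circ$ given $Z$;
2. no training observation has its $j$-th coordinate in that cell;
3. $\tau_{jl_j}+U_j/16\in[1/16,1/2]$.

Condition on the untransformed training sample, the $\tau_{jl}$ of the cells it occupies, and the test values of $Z$ and $X$. This determines $\tilde f(X)$ and the set of hidden coordinates.

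Under conditions 1 and 2, and before the sum in condition 3 is revealed, the pair $(U_j,\tau_{jl_j})$ is uniform on $[0,1)\times[0,1/2]$ and independent of everything else. Given a sum in $[1/16,1/2]$, $U_j$ is still uniform. So if some coordinate is hidden, $Y$ has conditional mean $0$ and variance $1/2$. Writing $\pi_0$ for the probability that none is hidden, we get

$$
\mathbb E\,\bar R_t(\tilde f)-\bar R_t(h_0)\ge\tfrac12(1-\pi_0)-\tfrac12(1-\gamma)^2\ge\tfrac12(\gamma-\pi_0).
$$

With probability at least $1-e^{-3K}$, the training sample has at most $18K$ tail observations. Given such an untransformed sample and $Z$, the coordinates are hidden independently. Each cell has probability at most $4\varepsilon$, so each coordinate fails to be hidden with probability at most $4\varepsilon(18K+2)+1/8\le1/4$. Thus $\pi_0\le K^{-2}+e^{-3K}$.

By (2.3), $\gamma\ge c\,\psi(1/(K\log K))\ge c/(K\log K)$. Hence $\pi_0\le\gamma/2$ for large $K$, and the expected excess is at least $\gamma/4$ on average over $(\tau_{jl})$. It is therefore at least $\gamma/4$ for one realization. ∎
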